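# ON PERSISTENT LOCAL PRINCIPAL COMPONENTS IN ARBITRARY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A local principal component is called persistent if its direction, and its variance divided by the squared radius $r^2$ of the ball, do not change with $r$. We prove that if the same two components of positive variance persist at all points and radii, then a measure on a Hilbert space splits off Lebesgue measure along them. Both variances equal $r^2/(s+2)$, where $s$ is the dimension of the measure and need not be an integer. Under a doubling condition on the masses of balls, an approximate version holds at most points and radii of a long finite range, with constants independent of the ambient dimension. If the whole covariance operator persists, the dimension is an integer and the data lie locally near Lipschitz graphs. Eigenvalues and masses of balls alone admit no such theorem. The constants are not explicit.

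## 1. *Introduction*

Local principal component analysis (PCA) diagonalizes the covariance of the data that fall in a ball $B(x,r)$. Let $C(x,r)$ be this covariance divided by $r^2$. If the data have a continuous positive density on a smooth $k$-dimensional manifold, then $C(x,r)$ tends to $P_T/(k+2)$ as $r\to0$, where $P_T$ is the projection onto the tangent space. In practice one does not know that there is a manifold. One looks for a range of radii over which the output is stable, and reads a dimension and a tangent space from it.

Local PCA goes back to Fukunaga and Olsen (1971). Oue (1996) expands its eigensystem on a manifold, proposes a dimension test, and asks how the test relates to the general theory of local dimension of Cutler (1986) and Cutler and Dawson (1989). Later guarantees, such as those of Little, Maggioni and Rosasco (2017) and Lim, Oberhauser and Nanda (2024), also start from a low-dimensional model. Fefferman, Mitter and Narayanan (2016) test for a manifold with a sample size independent of the ambient dimension, by searching over manifolds of prescribed dimension, volume and reach.

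The closest converse results belong to geometric measure theory. In $\mathbb R^d$, if $\mu(B(x,r))/r^s$ has a positive finite limit almost everywhere, then $s$ is an integer (Marstrand 1964) and $\mu$ is rectifiable (Preiss 1987). Azzam, David and Toro (2017) obtain flatness for doubling measures on $\mathbb R^d$ whose entire local distribution is nearly self-similar. In Hilbert space, Naples (2020) characterizes the pointwise doubling measures carried by Lipschitz graphs through concentration in a cone around a plane. The theorems of Marstrand and Preiss, however, are false in Hilbert space, so they have no version that is uniform in $d$.

This paper shows that local PCA does have a converse theory uniform in $d$, provided that the eigenvectors are used. There are three main results.

1. If the same two principal components of positive variance persist at all points and radii, the measure is invariant under translation along them, and all balls have mass proportional to $r^s$. The only other assumption is that bounded sets have finite mass (Theorem 1).
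2. Under a doubling condition, approximate persistence over a long finite range gives the same picture at most points and radii. Persistence of the whole operator gives flatness, an integer dimension and Lipschitz graphs. The constants do not involve $d$ (Theorem 2).
3. At almost every doubling point, a strong limit of $C(x,r)$ of rank at least two equals $P_T/(s+2)$, where $s$ is the local dimension. Convergence in norm forces $s=\dim T$ and places the point on a $C^1$ manifold from a countable family (Theorem 3).

The third result links local PCA to local dimension, including fractional dimension, in the direction Oue suggested. The second leads to a distribution-free test (Theorem 4).

The main step is an identity for third moments on spheres. We use it as the symmetry of third derivatives is used to show that an umbilic surface has constant curvature. Several other tools are borrowed. Measures whose balls have their mean at the center were studied by Mattila and Preiss (1995), and the use of analytic Gaussian averages follows Kirchheim and Preiss (2002). The passage to limit measures follows Preiss (1987), and the division into Lipschitz pieces is a randomized form of an argument of Jones (1988).

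## 2. *Covariance Operator of Hilbert Space-valued Data*

We work in $\mathbb H=\ell^2$ and regard every $\mathbb R^d$ as a subspace. A measure is a nonzero Borel measure that is finite on bounded sets, and $S$ denotes its support. Balls are open, and $\|\cdot\|$ is the operator norm.

For a measure $\mu$, a point $x\in S$ and $r>0$, put

$$m(x,r)=\mu(B(x,r)),\qquad \alpha(x,r)=\log_2\frac{m(x,r)}{m(x,r/2)}.$$

Let $\mu_{x,r}$ be the law of $(Y-x)/r$, where $Y$ is drawn from $\mu$ conditioned on $B(x,r)$. Its covariance operator is

$$C(x,r)=\frac{1}{2r^2m(x,r)^2}\iint_{B(x,r)^2}(y-y')\otimes(y-y')\,d\mu(y)\,d\mu(y'). \tag{1}$$

It is positive semidefinite with trace at most one. Both $m$ and $C$ are Borel in $x$ and left continuous in $r$.

We write $W$ for the Wasserstein distance of order one between probability measures on the closed unit ball. It metrizes weak convergence, and the covariance operator is Lipschitz with respect to it.

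### 2.1 Uniform Measures and Cylinders

A measure is *$s$-uniform* if, for some constant $\theta$, we have $m(x,r)=\theta r^s$ for all $x\in S$ and $r>0$. A $0$-uniform measure is a point mass.

Let $T$ be a subspace of finite dimension $k\le s$. A *$(T,s)$-cylinder* is the product of Lebesgue measure on $T$ and an $(s-k)$-uniform measure on $T^\perp$. It is $s$-uniform by Fubini's theorem. A $(T,k)$-cylinder is a multiple of Lebesgue measure on a translate of $T$.

Let $\nu$ be a $(T,s)$-cylinder and let $e\in T$ be a unit vector. Reflection in the hyperplane through $x$ orthogonal to $e$ preserves $\nu$ and $B(x,r)$, so $e$ is an eigenvector of $C(x,r)$. Integration along lines parallel to $e$ gives

$$2\int_{B(x,r)}\langle y-x,e\rangle^2d\nu=\int_{B(x,r)}(r^2-|y-x|^2)\,d\nu=2\int_0^r\rho\, m(x,\rho)\,d\rho. \tag{2}$$

Hence $C(x,r)e=e/(s+2)$.

### 2.2 Eigensystem of a Helix

For every $\beta>1$ there is a map $h:\mathbb R\to\mathbb H$ with $|h(t)-h(t')|=|t-t'|^{1/\beta}$ (Schoenberg 1938). The image of Lebesgue measure under $h$ is $\beta$-uniform. This example marks three limits on what can be proved.

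First, all the distributions $\mu_{x,r}$ of the helix are isometric. The eigenvalues of $C(x,r)$ and the exponent $\alpha(x,r)=\beta$ are therefore constant, although $\beta$ need not be an integer. Projecting $h([0,1])$ onto $\mathbb R^d$ changes distances by an amount that tends uniformly to zero as $d\to\infty$. So for large $d$, eigenvalues and exponents can be as stable as we please, over as long a range as we please, at a fractional dimension.

Second, the product of the helix with Lebesgue measure on an orthogonal $k$-dimensional subspace $T$ is a $(T,k+\beta)$-cylinder. For $w=h(a)-h(b)$, polarization gives, as $t'\to t$,

$$\langle h(t')-h(t),w\rangle=O\big(|t'-t|^{\min(1,2/\beta)}\big)=o\big(|h(t')-h(t)|\big).$$

By linearity and approximation, $C(x,r)w\to0$ as $r\to0$ for every $w\perp T$. Thus $C(x,r)$ converges strongly to $P_T/(s+2)$ with $s=k+\beta$, and every real $s>k+1$ occurs.

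Third, let $Y_1,\dots,Y_4$ be independent draws from $\mu_{x,r}$ for the helix itself. Then $4\operatorname{tr}C^2=E\langle Y_1-Y_2,Y_3-Y_4\rangle^2$. As $\beta\to\infty$, all their mutual distances tend to one in probability, so $\|C\|\to0$ by polarization. The whole operator is then nearly constant merely because it is small. This is why Section 4 needs a bound on the growth of $m(x,r)$.

## 3. *Splitting along Persistent Components*

**Theorem 1.** *Let $\nu$ be a measure on $\mathbb H$. Let $e_1,\dots,e_k$ be orthonormal with span $T$, where $k\ge2$, and let $\gamma_1,\dots,\gamma_k>0$. Then*

$$C(x,r)e_a=\gamma_ae_a\qquad\text{for all }x\in S,\ r>0,\ a\le k \tag{3}$$

*holds if and only if, for some real $s\ge k$, the measure $\nu$ is a $(T,s)$-cylinder and $\gamma_1=\dots=\gamma_k=1/(s+2)$.*

Sufficiency was shown in Section 2.1. We now assume (3), and write $y_a=\langle y,e_a\rangle$ and $A_{ab}=\gamma_a\delta_{ab}$. The measure $\nu$ has no atoms, because $C(x,r)\to0$ at an atom.

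### 3.1 Differentiation on the Support

We do not yet know that $S$ contains any line. It is nevertheless possible to differentiate in the directions $e_a$.

**Lemma 1.** *If $f:\mathbb H\to\mathbb R$ vanishes on $S$ and is Fréchet differentiable at $x\in S$, then $\partial_af(x)=\langle\nabla f(x),e_a\rangle=0$ for $a\le k$.*

*Proof.* Put $w=\nabla f(x)$. Then $\langle w,y-x\rangle=o(r)$ uniformly on $S\cap B(x,r)$. The covariance of $\langle w,Y\rangle$ and $Y_a$ in this ball is therefore $o(r^2)$. By (3) it equals $\gamma_ar^2w_a$. ∎

**Lemma 2.** *For a dense set of $x\in S$, every sphere centered at $x$ has measure zero.*

*Proof.* Let $\pi$ be a finite measure with the same null sets as $\nu\otimes\nu$, and let

$$\Theta_x=\{(y,y'):|y-x|=|y'-x|\}.$$

By dominated convergence, $\pi(\Theta_{x'}\setminus\Theta_x)\to0$ as $x'\to x$. So $x\mapsto\pi(\Theta_x)$ is upper semicontinuous on the complete space $S$, and by Baire's theorem its points of continuity are dense. Fix such a point $x$. Then also

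$$\pi(\Theta_x\setminus\Theta_{x'})\to0\qquad\text{as }x'\to x\text{ in }S. \tag{4}$$

Let $(y,y')\in\Theta_x$ with $y\ne y'$, and put $w=(y-y')/|y-y'|$. If this pair also belongs to $\Theta_{x'}$, then $\langle x'-x,w\rangle=0$. Draw $X'$ from $\nu$ conditioned on $B(x,\rho)$. By (3),

$$\gamma_a\rho^2|w_a|=\big|E[(X'_a-EX'_a)\langle X'-x,w\rangle]\big|\le2\rho^2\,P\{(y,y')\notin\Theta_{X'}\}.$$

Divide by $\rho^2$, integrate over $\Theta_x$ with respect to $\pi$, and let $\rho\to0$. By (4), we have $P_Ty=P_Ty'$ for almost every pair in $\Theta_x$. Thus $P_Ty$ is almost everywhere constant on each sphere centered at $x$.

Suppose that the sphere of radius $r$ carries a fraction $p\in(0,1)$ of the mass of the closed ball. The covariance of $P_TY$ is $r^2A$ for the open ball. By approximation with larger balls, it is $r^2A$ for the closed ball too. The formula for the covariance of a mixture gives

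$$r^2A=(1-p)r^2A+p(1-p)\,z\otimes z$$

for some $z\in T$. This is impossible, since $A$ has rank $k\ge2$. ∎

### 3.2 Moments on Spheres

Take as origin a point of $S$ about which all spheres are null. Write $m(r)=m(0,r)$, let $c_a(r)$ be the mean of $y_a$ in $B(0,r)$, and put

$$z_a=z_a(y)=y_a-c_a(|y|).$$

On $(0,\infty)$, the functions $m$ and $c_a$ are continuous and locally of bounded variation, so their Stieltjes differentials obey the product rule. Below, $\phi$ is any continuous function with compact support in $(0,\infty)$.

**Lemma 3.** *For $a,b,l\le k$,*

$$\int\phi(|y|)\,z_az_b\,d\nu=A_{ab}\int\phi\,d(r^2m), \tag{5}$$

$$\int\phi(|y|)\,(z_az_b-A_{ab}|y|^2)\,y_l\,d\nu=0. \tag{6}$$

*These identities also hold when $k=1$, provided that all spheres about the origin are null.*

*Proof.* By (3),

$$\int_{|y'|<|y|}(y-y')_a(y-y')_b\,d\nu(y')=m(|y|)\,(z_az_b+A_{ab}|y|^2). \tag{7}$$

In (1), split the double integral according to which of $|y|$ and $|y'|$ is larger. This gives

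$$A_{ab}\,r^2m(r)^2=\int_{|y|<r}m(|y|)\,(z_az_b+A_{ab}|y|^2)\,d\nu.$$

Take differentials, use $d(r^2m^2)=m\,d(r^2m)+r^2m\,dm$, and divide by $m$. The result is (5).

For (6), put $\Lambda(y,y',r)=\frac12(y-y')_a(y-y')_b-A_{ab}r^2$ and

$$f(p)=\iint\Big[\int_{\max(|y-p|,|y'-p|)}^\infty\phi(r)\,\Lambda(y,y',r)\,dr\Big]d\nu(y)\,d\nu(y').$$

By (1), (3) and Fubini's theorem, $f$ vanishes on $S$. For $|p|\le1$, the bracket vanishes outside a bounded set of pairs and is uniformly Lipschitz in $p$. It is Fréchet differentiable at $p=0$ whenever $|y|\ne|y'|$, hence for almost every pair. Dominated convergence shows that $f$ is Fréchet differentiable at $0$. Using (7),

$$\begin{aligned}\partial_lf(0)&=2\int\phi(|y|)\frac{y_l}{|y|}\int_{|y'|<|y|}\Lambda(y,y',|y|)\,d\nu(y')\,d\nu(y)\\&=\int\phi(|y|)\frac{m(|y|)}{|y|}\,(z_az_b-A_{ab}|y|^2)\,y_l\,d\nu.\end{aligned}$$

This is zero by Lemma 1, whose proof did not use $k\ge2$. Replacing $\phi(r)$ by $r\phi(r)/m(r)$ gives (6). ∎

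### 3.3 Proof of Theorem 1

*The local mean.* Write $z_l=y_l-c_l(|y|)$. Apply (6) to the first term, and apply (5) with the test function $\phi c_l$ to the second. Since $\int\phi(|y|)\,y_l\,d\nu=\int\phi\,d(mc_l)$, we get

$$\int\phi(|y|)\,z_az_bz_l\,d\nu=A_{ab}\int\phi\,\big[r^2d(mc_l)-c_l\,d(r^2m)\big]=A_{ab}\int\phi\,mr^4\,d\Big(\frac{c_l}{r^2}\Big). \tag{8}$$

The left side is symmetric in its three indices. Given $l$, choose $a\ne l$. The triple $(a,l,a)$ gives zero in (8), while the triple $(a,a,l)$ gives $\gamma_a\int\phi\,mr^4\,d(c_l/r^2)$. Hence $c_l/r^2$ is constant. Since $|c_l|\le r$ for arbitrarily large $r$, the constant is zero.

By Lemma 2 and continuity, for every smooth $\psi$ with compact support the smooth function

$$g(p)=\int(y-p)_a\,\psi(|y-p|^2)\,d\nu(y) \tag{9}$$

vanishes on all of $S$. Letting $\psi$ approach an indicator, we find that the mean of $y_a$ in $B(x,r)$ is $x_a$ for every $x\in S$ and $r>0$.

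*The exponent.* Lemma 1 applied to (9) gives, for $x\in S$,

$$\int\big[\psi(|y-x|^2)+2(y-x)_a^2\,\psi'(|y-x|^2)\big]\,d\nu=0.$$

Let $\psi$ vanish on $[r^2,\infty)$, and let $\psi'$ tend boundedly to $-1$ on $[0,r^2)$. In the limit we obtain (2) with $e=e_a$. Since the mean of $y_a$ is $x_a$, this reads

$$\gamma_ar^2m(x,r)=\int_0^r\rho\,m(x,\rho)\,d\rho.$$

Its solutions are $m(x,r)=\theta(x)r^s$ with $s=1/\gamma_a-2$. In particular the $\gamma_a$ are equal. Letting $r\to\infty$ in $m(x,r)\le m(x',r+|x-x'|)$ shows that $\theta$ is constant. Thus $\nu$ is $s$-uniform.

*The splitting.* Because $\nu$ has polynomial growth, the function

$$u_t(p)=\int e^{-t|y-p|^2}d\nu(y),\qquad t>0,$$

is smooth, and its restriction to any line is entire. The result on the local mean gives $\partial_au_t=0$ on $S$. By Lemma 1 and induction, $\partial_a^ju_t=0$ on $S$ for all $j\ge1$. Hence $u_t(x+\tau e_a)=u_t(x)$ for $x\in S$ and all real $\tau$.

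Uniqueness of Laplace transforms now gives $\nu(B(x+\tau e_a,r))=\nu(B(x,r))$. So $\nu$ and its translate $\tilde\nu$ by $\tau e_a$ have the same support and agree on all balls centered there. Lebesgue's differentiation theorem holds for doubling measures (Heinonen 2001, Chapter 1). Applied to $\nu+\tilde\nu$, it gives $d\nu/d(\nu+\tilde\nu)=1/2$, that is, $\nu=\tilde\nu$.

It follows that $\nu$ is the product of Lebesgue measure on $T$ and a measure $\nu'$ on $T^\perp$. For $p$ in the support of $\nu'$,

$$\int e^{-t|y-p|^2}d\nu'(y)=(t/\pi)^{k/2}u_t(p)=\text{const}\cdot t^{-(s-k)/2}.$$

The left side is nonincreasing in $t$, so $s\ge k$. By uniqueness of Laplace transforms, $\nu'$ is $(s-k)$-uniform. ∎

### 3.4 Constant Covariance Operator

**Corollary 1.** *If $C(x,r)=A$ for all $x\in S$ and $r>0$, then $A=P_T/(k+2)$ for a subspace $T$ of finite dimension $k\ge0$, and $\nu$ is a $(T,k)$-cylinder.*

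*Proof.* For $w\in\ker A$, the function $\langle w,y\rangle$ is constant on $S$. Hence $S$ lies in a translate of $T=(\ker A)^\perp$. This settles rank zero.

If the rank is at least two, Theorem 1 shows that all nonzero eigenvalues are equal. Since the trace is finite, so is the rank. Theorem 1 applied to a basis of $T$ completes this case.

Suppose that the rank is one, with eigenvalue $\gamma\le1$. Then $\nu$ is an atomless measure on a line, so Lemma 3 applies with any point of $S$ as origin. Let $\nu_\pm$ be the images under $y\mapsto|y|$ of the two halves of $\nu$. Write $c=c_1$ and $w_\pm=(r\mp c)^2-\gamma r^2$. The sum and the difference of $w_+d\nu_+$ and $w_-d\nu_-$ are determined by (5) and (6), and we find

$$w_+\,d\nu_+=w_-\,d\nu_-=\gamma\,r\,m\,dr. \tag{10}$$

Thus $w_\pm>0$ for almost every $r$, and the absolutely continuous part of $\nu$ has an almost everywhere positive density. At almost every point $y$ of the line, $\nu_{y,r}$ therefore tends to the uniform law on $(-1,1)$. This gives $\gamma=1/3$.

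Consider an interval on which $c>0$. There $w_->0$, so (10) gives $d\nu_-=rm\,dr/(3w_-)$ and $d\nu_+\ge rm\,dr/(3w_+)$. Insert these in

$$m\,dc=(r-c)\,d\nu_+-(r+c)\,d\nu_-.$$

With $b=c/r$ and $v=4/3-b^2$, we have $v^2-4/3=w_+w_-/r^4>0$ almost everywhere, and

$$dc\ge\frac{2b}{3}\cdot\frac{v}{v^2-4/3}\,dr\ge2b\,dr.$$

The last step uses $0<v\le4/3$. Hence $c/r^2$ is nondecreasing while $c>0$. If $c$ were ever positive, it would grow at least quadratically, contradicting $c\le r$. By reflection, $c=0$.

Now (10) reads $d\nu_\pm=m\,dr/(2r)$. So $m$ is linear in $r$, and $\nu$ has constant density. ∎

## 4. *Approximation over a Finite Range of Radii*

A *partial pattern* consists of orthonormal vectors $e_1,\dots,e_k$, with $k\ge2$, and positive numbers $\gamma_1,\dots,\gamma_k$. An operator $C$ *fits it within $\delta$* if $|Ce_a-\gamma_ae_a|\le\delta$ for all $a$. A *full pattern* is a positive semidefinite operator $A$ of trace at most one, and $C$ fits it within $\delta$ if $\|C-A\|\le\delta$.

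We say that $\mu$ is *$\eta$-close to $(T,s)$ at $(x,r)$* if

$$|\alpha(x,r)-s|\le\eta\qquad\text{and}\qquad W(\mu_{x,r},\nu_{0,1})\le\eta$$

for some $(T,s)$-cylinder $\nu$ whose support contains $0$. When $s=\dim T$, the measure $\nu_{0,1}$ is the uniform distribution on the unit ball of $T$.

**Theorem 2.** *For every integer $D\ge2$ and every $\eta\in(0,1)$ there are $\epsilon>0$ and an integer $M$, depending only on $D$ and $\eta$, with the following property. Let $\mu$ be a probability measure on $\mathbb H$. Let $r_0>0$, $r_j=2^{-j}r_0$, $n>M$ and $I=[r_n,r_0]$. Let $G\subset S$ be a Borel set such that*

$$m(x,2r)\le D\,m(x,r)\qquad\text{for }x\in G,\ r\in I. \tag{11}$$

*In each case below, the conclusion holds on a Borel set $G'\subset G$ with $\mu(G\setminus G')\le\eta$.*

*(A) Suppose that each $x\in G$ has a partial pattern, Borel in $x$ and with all $\gamma_a\ge\eta$, which $C(x,r)$ fits within $\epsilon$ for all $r\in I$. Let $T(x)$ be the span of its vectors. Then for $x\in G'$ and all but at most $M$ indices $j\in\{0,\dots,n\}$, the measure $\mu$ is $\eta$-close to $(T(x),s)$ at $(x,r_j)$, for some $s$ with $\max_a|1/\gamma_a-2-s|\le\eta$.*

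*(B) Suppose that $\|C(x,r)-C(x,r_0)\|\le\epsilon$ for $x\in G$ and $r\in I$. Then each $x\in G'$ has a subspace $T(x)$, of dimension $k(x)\le\log_2D$, such that:*

1. *$\|C(x,r)-P_{T(x)}/(k(x)+2)\|\le\eta$ for all $r\in I$;*
2. *$\mu$ is $\eta$-close to $(T(x),k(x))$ at $(x,r_j)$ for all but at most $M$ indices $j\in\{0,\dots,n\}$.*

*Moreover, $G'$ is a union of $M$ sets, in each of which any two points with $4r_n<|y-x|\le r_1$ satisfy $T(y)=T(x)$ and*

$$\operatorname{dist}(y-x,T(x))\le\eta\,|y-x|. \tag{12}$$

By Kirszbraun's extension theorem, (12) implies that inside any ball of radius $r_2$, each of the $M$ sets lies within $4r_n$ of a Lipschitz graph with constant $\eta/\sqrt{1-\eta^2}$. Nothing is assumed below the radius $r_n$. The theorem therefore applies to noisy distributions, and to the empirical distribution of any finite data set.

### 4.1 A Single Ball

**Proposition 1.** *For $D$ and $\eta$ as above there is $\delta>0$ with the following property. Let $\mu$ be a measure, let $x\in F\subset S$ and $r>0$, and fix a pattern. Suppose that for all $y\in F$ and $\rho\in[\delta r,r/\delta]$, the operator $C(y,\rho)$ fits the pattern within $\delta$ and $m(y,2\rho)\le Dm(y,\rho)$. Suppose also that*

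$$\mu\{y\in B(x,r/\delta):\operatorname{dist}(y,F)\ge\delta r\}\le\delta\,m(x,r). \tag{13}$$

*(i) Let the pattern be partial, with span $T$ and all $\gamma_a\ge\eta$. Then $\mu$ is $\eta$-close to $(T,s)$ at $(x,r)$ for some $s\ge k$ with $\max_a|1/\gamma_a-2-s|\le\eta$.*

*(ii) Let the pattern be a full pattern $A$. Let $T$ be spanned by its eigenvectors with eigenvalue above $1/(2\log_2D+4)$, and let $k=\dim T$. Then $2^k\le D$, $\|A-P_T/(k+2)\|\le\eta$, and $\mu$ is $\eta$-close to $(T,k)$ at $(x,r)$. Also $\operatorname{dist}(y-x,T)\le\eta r$ for all $y\in F$ with $|y-x|\le r$.*

*Proof.* Otherwise there are counterexamples $(\mu_i,F_i)$ with $\delta_i\to0$ and patterns of one kind. Normalize them so that $x=0$, $r=1$ and $m_i(0,1)=1$. In case (i) we have $k(\eta-\delta_i)\le1$ and $\eta\le\gamma_a\le1+\delta_i$. So we may assume that $k$ is fixed and the $\gamma_a$ converge.

Fix $R$ and $\rho$. For large $i$, the doubling bound gives an upper bound on $m_i(0,R)$ that is independent of $i$. For $y\in F_i\cap B(0,R)$ we have $m_i(y,R+1)\ge1$, so it also gives a positive lower bound on $m_i(y,\rho)$. Counting disjoint balls, we find numbers $N_l$ and $i_l\uparrow\infty$ such that $F_i\cap B(0,l)$ has a $1/l$-net of $N_l$ points, repetitions allowed, whenever $i\ge i_l$.

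For each $i$, list the vectors $e_a$ if there are any, followed by these nets in the order $l=1,2,\dots$, as long as $i_l\le i$. By the Gram–Schmidt process, an orthogonal transformation of $\mathbb H$ sends the $p$th listed vector into the span of the first $p$ coordinate vectors, for every $p$. It can be chosen to send $e_a$ to the $a$th coordinate vector. The proposition is invariant under such transformations. We may therefore assume that the $e_a$ do not depend on $i$, and that for $i\ge i_l$ the set $F_i\cap B(0,l)$ lies within $1/l$ of a finite-dimensional subspace that does not depend on $i$.

Together with (13), this shows that the restrictions of the $\mu_i$ to any bounded set form a tight sequence of bounded mass. By Prokhorov's theorem and a diagonal argument, a subsequence converges to a measure $\nu$, when tested against bounded continuous functions with bounded support. The limit has three properties.

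1. Every point of the support of $\nu$ is a limit of points $y_i\in F_i$. This follows from (13).
2. Every bounded sequence $y_i\in F_i$ has a convergent subsequence. Its limit lies in the support of $\nu$, by the lower bound on $m_i(y_i,\rho)$. In particular, the support contains $0$.
3. If $y_i\to y$ and $\nu(\partial B(y,\rho))=0$, then $\mu_i$ restricted to $B(y_i,\rho)$ converges weakly to $\nu$ restricted to $B(y,\rho)$. For $y$ in the support, the masses converge, the rescaled distributions converge in $W$, and the covariance operators converge in norm.

Property 3 at the origin shows that in case (ii) the patterns $A_i$ converge in norm. By properties 1 and 3, at every point of its support, the local covariance of $\nu$ fits the limiting pattern exactly for all but countably many radii. By left continuity it does so for all radii.

In case (i), Theorem 1 shows that $\nu$ is a $(T,s)$-cylinder and that $\gamma_a\to1/(s+2)$. In case (ii), Corollary 1 shows that $\nu$ is a $(T,k)$-cylinder and that $A_i\to P_T/(k+2)$; here we put $s=k$. Spheres of positive radius about $0$ are null in both cases. Hence $\alpha_i(0,1)\to s$ and $(\mu_i)_{0,1}\to\nu_{0,1}$.

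In case (ii) this also gives $2^k\le D$. So $1/(k+2)$ is at least twice the threshold in the statement, and the spectral subspaces of $A_i$ converge to $T$. Property 2 gives the last assertion of (ii). All conclusions thus hold for large $i$, which is a contradiction. ∎

### 4.2 Proof of Theorem 2

Take $\delta$ from Proposition 1 for $(D,\eta/2)$. The proposition remains true when $\delta$ is decreased, so we may assume $\delta=2^{-q}\le\eta/2$. Put $\epsilon=\eta\delta/12$. All constants below depend only on $D$ and $\eta$.

*Cells and colors.* For $1\le j\le n-3$, choose a maximal $r_{j+2}$-separated set of centers in $G$. Partition $G$ into Borel *cells of level $j$*, each contained in the ball of radius $r_{j+2}$ about its center.

Call centers $p,p'$ adjacent if $|p-p'|<3r_j/2$. In that case

$$B(p',r_{j+3})\subset B(p,2r_j)\subset B(p',4r_j).$$

The balls on the left are disjoint for distinct $p'$. By (11), at most $D^5$ centers, including $p$, are adjacent to $p$. We can therefore color the cells with $D^5$ colors so that distinct adjacent centers get different colors. Let $\chi_j(x)$ be the color of the cell containing $x$. Then

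$$\chi_j(x)=\chi_j(y),\ \ |x-y|\le r_j\quad\Longrightarrow\quad x,y\text{ share a cell of level }j,\ \ |x-y|<r_{j+1}. \tag{14}$$

*Classes with a common pattern.* Let $y$ lie in the cell of level $1$ with center $p$. Since $B(y,r_3)\subset B(p,r_2)\subset B(y,r_1)$, we have

$$C(y,r_3)\le4D^2\,C(p,r_2)$$

as quadratic forms. Let $V$ be spanned by the eigenvectors of $C(p,r_2)$ with eigenvalue above $\epsilon^2/(4D^2)$, and let $Q$ be the projection onto $V^\perp$. Then $\dim V\le4D^2/\epsilon^2$ and

$$\|QC(y,r_3)\|^2\le\|QC(y,r_3)Q\|\le\epsilon^2.$$

So $C(y,r_3)$ is within $2\epsilon$ of its compression to $V$. In case (A) we also have $|Qe_a(y)|\le2\epsilon/\eta$, $\gamma_a\le2$ and $k\le2/\eta$.

Since $\dim V$ is bounded, the cell can be divided into a bounded number $J$ of Borel *classes* as follows.

- In case (A), $k$ is constant on a class, each $\gamma_a$ varies by at most $\epsilon$, and each $e_a$ varies by at most $5\epsilon/\eta$. For $x,y$ in one class and $\rho\in I$, the operator $C(y,\rho)$ then fits the pattern of $x$ within $2\epsilon+10\epsilon/\eta\le\delta$.
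- In case (B), $C(y,r_3)$ varies by at most $5\epsilon$ on a class. Take one of its values as the pattern of the class. Every $C(y,\rho)$ with $\rho\in I$ fits it within $7\epsilon\le\delta$. On the whole class, let $T(y)$ be the subspace that Proposition 1(ii) assigns to this pattern.

*Bad radii.* Call $j$ *inner* if $q+3\le j\le n-q$. Let $F$ be a class in the cell with center $p$. Call $j\in\{0,\dots,n\}$ *bad* for $x\in F$ if it is not inner, or if (13) fails with $r=r_j$. For inner $j$, put $R=r_{j-q}$ and

$$Z_j=\{y:r_{j+q}\le\operatorname{dist}(y,F)<r_{j-q}\}.$$

If $x\in F$ and $|x-y|<R$, then $\mu(B(y,R))\le m(x,2R)\le D^{q+1}m(x,r_j)$. Markov's inequality and Fubini's theorem give

$$\mu\{x\in F:j\text{ is bad}\}\le\frac1\delta\int_{Z_j}\int_{F\cap B(y,R)}\frac{d\mu(x)}{m(x,r_j)}\,d\mu(y)\le\frac{D^{q+1}}{\delta}\,\mu(Z_j).$$

The sets $Z_j$ lie in $B(p,r_2)$, and no point belongs to more than $2q$ of them. The balls $B(p,r_4)$ about the centers of level $1$ are disjoint, so $\sum_pm(p,r_2)\le D^2$. Summing over $j$, over classes and over cells, we get

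$$\int_G\#\{\text{inner bad indices of }x\}\,d\mu(x)\le2qJD^{q+3}/\delta.$$

At most $2q+3$ indices are not inner. Hence there are a constant $M_0$ and a Borel set $G_0\subset G$, with $\mu(G\setminus G_0)\le\eta/2$, whose points have at most $M_0$ bad indices.

Proposition 1 applies at every index that is not bad. This proves (A) and item 2 of (B) on $G_0$. If $n>M_0$, every point of $G_0$ has such an index, and item 1 follows because $\delta+\eta/2\le\eta$.

*Lipschitz pieces.* Number the classes in each cell from $1$ to $J$. Choose a class number $\xi_0$ and colors $\xi_1,\dots,\xi_{n-3}$ independently and uniformly. Let $\Gamma$ consist of those $x\in G_0$ with class number $\xi_0$ such that $\chi_j(x)=\xi_j$ for every bad index $j\in\{1,\dots,n-3\}$ of $x$. Each point of $G_0$ belongs to $\Gamma$ with probability at least $\kappa=J^{-1}D^{-5M_0}$.

Let $x,y\in\Gamma$ and $r_{j+1}<|x-y|\le r_j$, where $1\le j\le n-3$. The index $1$ is bad for every point, so (14) places $x$ and $y$ in one cell of level $1$, and hence in one class. By (14) again, $\chi_j(x)\ne\chi_j(y)$. The index $j$ therefore cannot be bad for both points. Proposition 1(ii), applied at a point for which it is not bad, gives

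$$\operatorname{dist}(y-x,T(x))\le\eta r_j/2\le\eta|y-x|.$$

Finally, choose $M\ge\max(M_0,4)$ with $(1-\kappa)^M\le\eta/2$, and take $M$ independent copies of $\Gamma$. For some realization, their union $G'$ misses a subset of $G_0$ of measure at most $\eta/2$. ∎

## 5. *Local Dimension Estimation*

### 5.1 Shrinking Neighborhoods

The *local dimension* of $\mu$ at $x$ is the limit of $\log m(x,r)/\log r$ as $r\to0$, when it exists. A *doubling point* is a point of $S$ at which $\limsup_{r\to0}m(x,2r)/m(x,r)<\infty$.

**Theorem 3.** *Let $\mu$ be a probability measure on $\mathbb H$. At $\mu$-almost every doubling point $x$, the following statements hold as $r\to0$.*

*(a) Suppose that $C(x,r)e_a\to\gamma_ae_a$ for some orthonormal $e_1,\dots,e_k$, where $k\ge2$ and all $\gamma_a>0$. Then the local dimension $s$ at $x$ exists, $s\ge k$, and every $\gamma_a$ equals $1/(s+2)$.*

*(b) If $C(x,r)$ converges strongly to an operator of rank at least two, then the limit is $P_T/(s+2)$, where $s$ is the local dimension and $\dim T\le s$. The convergence is in norm if and only if $\dim T=s$.*

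*(c) $C(x,r)$ converges in norm if and only if $\mu_{x,r}$ converges to the uniform distribution on the unit ball of a finite-dimensional subspace $T(x)$. The local dimension is then $k=\dim T(x)$, and the limit is $P_{T(x)}/(k+2)$.*

*Up to a null set, the doubling points at which $C(x,r)$ has a norm limit of rank $k$ are covered by countably many $k$-dimensional $C^1$ submanifolds. Each such point $x$ lies on one of them whose tangent space at $x$ is $T(x)$.*

*Proof.* Fix countable dense families of partial and full patterns. Choose a pattern from these families, integers $D\ge2$ and $l\ge1$, and a rational $\eta\in(0,1)$. Take $\delta\le\eta$ from Proposition 1. Let $F$ be the Borel set of $x\in S$ such that, for all $r\le1/l$, the operator $C(x,r)$ fits the pattern within $\delta$ and $m(x,2r)\le Dm(x,r)$. We claim that

$$\mu(B(x,r)\setminus F)=o(m(x,r))\qquad\text{for almost every }x\in F. \tag{15}$$

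Let $F_0\subset F$ be compact, and let $t>0$ and $\rho>0$ be small. Consider the points of $F_0$ at which $\mu(B(x,r)\setminus F_0)>t\,m(x,r)$ for arbitrarily small $r$. By the basic covering lemma, they are covered by the fivefold enlargements of disjoint balls of this kind with radii below $\rho$. Their measure is at most $D^3t^{-1}\mu\{0<\operatorname{dist}(\cdot,F_0)<\rho\}$, which tends to zero with $\rho$. Inner regularity gives (15).

Discard the exceptional points in (15) for all the countably many choices. At any remaining $x\in F$, the doubling bound and (15) give (13) for all small $r$. So Proposition 1 applies at $(x,r)$ for all small $r$.

For (a), take $\eta<\min_a\gamma_a/2$. Choose a partial pattern in our family so close to the given one that $C(x,r)$ eventually fits it within $\delta$, and that each $1/\gamma_a$ changes by at most $\eta$. Proposition 1(i) gives

$$\limsup_{r\to0}|\alpha(x,r)-(1/\gamma_a-2)|\le3\eta,\qquad1/\gamma_a-2\ge k-2\eta.$$

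Let $\eta\to0$. Then $\alpha(x,r)\to s$, where $s=1/\gamma_a-2\ge k$ for every $a$. Summing $\alpha$ over dyadic radii shows that $s$ is the local dimension.

For (c), suppose that $C(x,r)\to A$ in norm, and approximate $A$ in the same way. Proposition 1(ii) shows that $A$ is a norm limit of operators $P_{T'}/(k'+2)$ with $k'$ bounded. Hence $A=P_T/(k+2)$, and the subspaces $T'$ tend to $T$. The proposition then gives $\alpha(x,r)\to k$ and the convergence of $\mu_{x,r}$. The converse holds because the covariance is continuous in $W$.

For (b), the limit is positive semidefinite with trace at most one. Applying (a) to finite sets of its eigenvectors gives the stated form. For an $s'$-uniform measure $\nu$ with $0$ in its support, the mean of $|y|^2$ under $\nu_{0,1}$ is $s'/(s'+2)$. The application of Proposition 1(i) above therefore also gives $\limsup\operatorname{tr}C(x,r)\le s/(s+2)$. If $\dim T=s$, the trace over $T^\perp$ tends to zero, and the convergence is in norm. The converse follows from (c).

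It remains to construct the manifolds. By the theorems of Egorov and Lusin, it suffices to treat a compact set on which $T(x)$ is continuous and on which both the doubling bound and the convergence in (c) are uniform. Let $x\ne y$ be nearby points of this set, and put $r=2|x-y|$.

Suppose that $\operatorname{dist}(y-x,T(x))\ge2\zeta r$. The ball $B(y,\zeta r)$ then lies in $B(x,r)$, at distance at least $\zeta r$ from $x+T(x)$. By doubling, it carries a fraction of $m(x,r)$ that is bounded below in terms of $\zeta$ and the doubling constant. For small $r$ this contradicts uniform convergence. Hence

$$\operatorname{dist}(y-x,T(x))=o(|y-x|)$$

uniformly on the set.

If $k=0$, the set is finite. Otherwise, near each of its points $x_0$, it is the graph of a map from a compact subset of $T(x_0)$ into $T(x_0)^\perp$. Together with the linear maps whose graphs are the spaces $T(x)$, this map satisfies Whitney's $C^1$ condition. Whitney's extension theorem holds for maps from $\mathbb R^k$ into a normed space (Federer 1969, 3.1.14), and it supplies the required submanifold. ∎

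Section 2.2 shows that both cases of (b) occur.

### 5.2 A Distribution-free Test

Let $X,X_1,\dots,X_N$ be independent with law $\mu$, and let $\hat m$ and $\hat C$ be computed from $X_1,\dots,X_N$. Take $\epsilon\le\eta$ and $M$ from Theorem 2 for $(2D,\eta)$, and fix $r_0$ and $n>M$ in advance. We *accept* the point $X$ if $B(X,r_n)$ contains at least $K$ observations and, for all $r\in I$,

$$\hat m(X,2r)\le D\,\hat m(X,r),\qquad\|\hat C(X,r)-\hat C(X,r_0)\|\le\epsilon/2. \tag{16}$$

Let $G$ be the set of all points that satisfy the hypotheses of Theorem 2(B) for $\mu$ with constant $2D$. Let $G'$ be the subset on which its conclusions hold.

**Theorem 4.** *There is $K=K(D,\eta)$ such that the following holds for every probability measure $\mu$ and every $N$. With probability at least $1-2\eta$, either $X$ is not accepted, or $X\in G'$ and*

$$\|\hat C(X,r_0)-P_{T(X)}/(k(X)+2)\|\le2\eta.$$

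*In the latter case, if $2\eta<1/(2\log_2D+6)$, then $k(X)$ is the number of eigenvalues of $\hat C(X,r_0)$ above $1/(2\log_2D+6)$.*

*Proof.* Condition on $X=x\in S$ and fix $\zeta\in(0,1)$. Define radii $t_l$ and masses $b_l$ by

$$t_0=r_n,\qquad b_l=\mu\{|y-x|\le t_l\},\qquad t_{l+1}=\sup\{r:m(x,r)\le(1+\zeta)b_l\},$$

stopping when $t_{l+1}=\infty$. The masses $b_l$ increase by a factor of at least $1+\zeta$ at each step. The shell $\{t_l<|y-x|<t_{l+1}\}$ has mass at most $\zeta b_l$.

The map $\Phi(v)=(1,v,v\otimes v)$ takes values in a Hilbert space and satisfies $|\Phi|^2\le3$ on the closed unit ball. Apply Chebyshev's inequality to the empirical integral of $\Phi((y-x)/t_l)$ over each closed ball, to the empirical mass of each shell, and to the corresponding integral over the open ball $B(x,r_n)$. Allow an error $\zeta b_l$ in the first two cases and $\zeta m(x,r_n)$ in the last. The probabilities of failure sum to at most

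$$\frac{11}{\zeta^3N\,m(x,r_n)}.$$

For $t_l<r\le t_{l+1}$, the ball $B(x,r)$ consists of the closed ball of radius $t_l$ and part of the shell. Rescaling from $t_l$ to $r$ can only reduce the error on the closed ball. So if nothing fails, the empirical integral of $\Phi((y-x)/r)$ over $B(x,r)$ has error at most $7\zeta m(x,r)$, for all $r\ge r_n$.

Take $\zeta$ to be a small multiple of $\epsilon$. Then there is $K_0=K_0(D,\eta)$ such that, whenever $Nm(x,r_n)\ge K_0$,

$$|\hat m/m-1|\le1/3\quad\text{and}\quad\|\hat C-C\|\le\epsilon/4\qquad\text{for all }r\ge r_n$$

with probability at least $1-\eta$. On this event, (16) implies $x\in G$.

Put $K=K_0/\eta$. If $Nm(x,r_n)<K_0$, Markov's inequality bounds the probability of acceptance by $\eta$. Since $\mu(G\setminus G')\le\eta$, the first assertion follows from Theorem 2(B). The second holds because $1/(k(X)+2)\ge1/(\log_2D+3)$. ∎

The test accepts manifold data. Suppose that $\mu$ has a continuous positive density on a compact $k$-dimensional $C^1$ submanifold without boundary, that $D>2^k$, and that $r_0$ is small. Then the same concentration bound shows that the probability of acceptance tends to one as $N\to\infty$.

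Two questions remain. The constants in Theorem 2 come from compactness, and explicit values would be needed to calibrate the test in practice. Also, the proof of Theorem 1 uses two components in (8). Whether a single persistent component forces a splitting, when nothing is assumed about the rest of the operator, is left open.

## REFERENCES

1. Azzam, J., David, G. and Toro, T. (2017) Wasserstein Distance and the Rectifiability of Doubling Measures: Part II. *Mathematische Zeitschrift*, **286**, 861-891.

2. Cutler, C. D. (1986) The Hausdorff Dimension Distribution of Finite Measures in Euclidean Space. *Canadian Journal of Mathematics*, **38**, 1459-1484.

3. Cutler, C. D. and Dawson, D. A. (1989) Estimation of Dimension for Spatially Distributed Data and Related Limit Theorems. *Journal of Multivariate Analysis*, **28**, 115-148.

4. Federer, H. (1969) *Geometric Measure Theory.* Springer, New York.

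5. Fefferman, C., Mitter, S. and Narayanan, H. (2016) Testing the Manifold Hypothesis. *Journal of the American Mathematical Society*, **29**, 983-1049.

6. Fukunaga, K. and Olsen, D. R. (1971) An Algorithm for Finding Intrinsic Dimensionality of Data. *IEEE Transactions on Computers*, **C-20**, 176-183.

7. Heinonen, J. (2001) *Lectures on Analysis on Metric Spaces.* Springer, New York.

8. Jones, P. W. (1988) Lipschitz and Bi-Lipschitz Functions. *Revista Matemática Iberoamericana*, **4**, 115-121.

9. Kirchheim, B. and Preiss, D. (2002) Uniformly Distributed Measures in Euclidean Spaces. *Mathematica Scandinavica*, **90**, 152-160.

10. Lim, U., Oberhauser, H. and Nanda, V. (2024) Tangent Space and Dimension Estimation with the Wasserstein Distance. *SIAM Journal on Applied Algebra and Geometry*, **8**, 650-685.

11. Little, A. V., Maggioni, M. and Rosasco, L. (2017) Multiscale Geometric Methods for Data Sets I: Multiscale SVD, Noise and Curvature. *Applied and Computational Harmonic Analysis*, **43**, 504-567.

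12. Marstrand, J. M. (1964) The $(\varphi,s)$ Regular Subsets of $n$-Space. *Transactions of the American Mathematical Society*, **113**, 369-392.

13. Mattila, P. and Preiss, D. (1995) Rectifiable Measures in $\mathbb R^n$ and Existence of Principal Values for Singular Integrals. *Journal of the London Mathematical Society*, **52**, 482-496.

14. Naples, L. (2020) Rectifiability of Pointwise Doubling Measures in Hilbert Space. arXiv:2002.07570.

15. Oue, S. (1996) On Asymptotics of Local Principal Component Analysis. *Hitotsubashi Journal of Commerce and Management*, **31**, 1-11.

16. Preiss, D. (1987) Geometry of Measures in $\mathbb R^n$: Distribution, Rectifiability, and Densities. *Annals of Mathematics*, **125**, 537-643.

17. Schoenberg, I. J. (1938) Metric Spaces and Positive Definite Functions. *Transactions of the American Mathematical Society*, **44**, 522-536.
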